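# Static Safe Feedback on Relaxed Control Bundles with Compact Fibers: Obstructions and Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control barrier functions on relaxed control bundles yield Borel feedback laws under which no solution of a hybrid plant leaves a set $K$. The closed loop, however, may have no nontrivial solutions. We determine when some static feedback makes all maximal solutions from $K$ safe and complete. We assume that $K$ is compact and has such a certificate, that the flow data are locally parametrized by compact sets with $C^1$ dependence on the state, and that a strictly inward velocity exists at boundary points outside the jump set. The input sets need not be convex.

Under these assumptions there are exactly two obstructions, both curves along which the plant can only move forward or backward. A safe static feedback exists if and only if no such curve joins two boundary points. A Borel one exists if and only if, in addition, no such curve returns arbitrarily close to itself in the reverse direction. On a double cover of a compact three-manifold, safe feedback laws exist but none is Borel. We also construct nearly optimal safety filters without chattering under a rank condition, and show that one bit of memory removes both obstructions when $K$ contains no jump or rest points.

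## 1 Introduction

Jirwankar, Ochoa, Montenegro G., and Sanfelice [1] model hybrid plants on *relaxed control bundles*. The inputs available at a state form a fiber of a topological space, and a static feedback law is a section. Given a multiple control barrier function, they construct a Borel section that minimizes a cost pointwise and renders a set $K$ forward pre-invariant.

They point out that this certificate can be vacuous. Their existence result [1, Corollary 2] concerns the set-valued closed loop and requires convex velocity sets, whereas the fibers of a relaxed control bundle have no linear structure. We therefore ask which plants admit a section for which the certificate is not vacuous, and whether anything is lost by requiring that section to be Borel.

We answer both questions for compact safe sets, under a local $C^1$ parametrization by compact input sets and a strict boundary condition (Assumptions 1 and 2). The paper makes four contributions.

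1. We identify two obstructions, *chords* and *reversing rails* (Definition 2). A chord excludes every safe section, and a reversing rail excludes every safe Borel section (Propositions 1 and 2).

2. We prove that there are no other obstructions (Theorem 2). Borel measurability costs nothing when the input set is independent of the state (Corollary 1), but on a nontrivial bundle it can exclude every safe section (Example 3).

3. As the main step, we prove a selection theorem for families of nonvanishing $C^1$ vector fields. If a point with two independent fields is reachable from everywhere, there is a static switching law with solutions from every point and no chattering (Theorem 1).

4. We obtain nearly optimal safety filters with complete solutions when two independent, strictly feasible, nearly optimal velocities exist at each state (Theorem 3). When $K$ has no jump or rest points, two logic modes always suffice (Theorem 4).

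*Relation with previous work.* The obstructions to safety in [8, 9] concern continuous closed loops. Those in [10] concern stabilization on fiber bundles, with discontinuities confined to the attractor. The obstructions found here apply to all Borel sections, and their absence is sufficient.

Existing discontinuous constructions steer the state to a target [3, 4, 5], depend on time [6], or use logic modes [7]. Theorem 1 needs none of these. Its first step (Lemma 7) is the ordered-tube construction of Ancona and Bressan [3], which leaves unresolved points in the target. The new step removes those points.

The monotonicity argument in Lemma 4 is classical for scalar equations; see [11]. Problems that can be solved along each line of a graph, but not measurably on all lines at once, are known in descriptive combinatorics [12, 13], and Proposition 2 uses a category argument of the kind found there. Separating orbits by a countable base is also standard [14]. We are not aware of an earlier use of these ideas for the existence of safe feedback.

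## 2 Notation and Preliminaries

### 2.1 Geometry and Measurability

Throughout, $\mathcal M$ is a smooth $n$-manifold with an auxiliary Riemannian metric. For a $C^1$ vector field $u$ on an open set, $\varphi^u_t$ is its local flow, and $\bar u:=u/|u|$ if $u$ has no zeros. A *$u$-arc* is a curve $t\mapsto\varphi^u_t(x)$, $t\in[0,t_0]$, with $t_0>0$.

The Clarke derivative $B^\circ(x,v)$ of a locally Lipschitz function is upper semicontinuous in $(x,v)$ and sublinear in $v$. It bounds from above the derivative of $B$ along a $C^1$ curve.

We use two facts from [15]. First, in a locally compact, second countable Hausdorff space, nonempty open sets are nonmeager and Borel sets have the Baire property. In particular, a nonmeager Borel set is comeager in some nonempty open set. Second, if $Z$ is metrizable and $A$ is compact metric, a closed subset of $Z\times A$ that projects onto $Z$ contains the graph of a Borel map.

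### 2.2 Hybrid Plants on Relaxed Control Bundles

Let $\mathcal U$ be a Hausdorff space and $\pi:\mathcal U\to\mathcal M$ a surjection. As in [1], the plant is
$$
\dot x\in F_P(\chi)\quad \chi\in C_P,\qquad\quad x^+\in G_P(\chi)\quad \chi\in D_P,\qquad\quad x=\pi(\chi).
$$
A *section* is a map $\kappa:\pi(C_P)\cup\pi(D_P)\to\mathcal U$ with $\pi\circ\kappa=\mathrm{id}$. The closed loop $\mathcal H_\kappa$ has flow set $C_\kappa:=\kappa^{-1}(C_P)$, flow map $F_P\circ\kappa$, jump set $D_\kappa:=\kappa^{-1}(D_P)$, and jump map $G_P\circ\kappa$.

Solutions are understood as in [1, 2], with no regularization. They start in $\overline{C_\kappa}\cup D_\kappa$. On each interval of flow they are locally absolutely continuous, lie in $C_\kappa$ at interior times, and satisfy the flow inclusion almost everywhere. A solution is *complete* if its hybrid time domain is unbounded. A set is *forward pre-invariant* if no solution from it leaves it.

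**Definition 1 (Safe section).** A section $\kappa$ is *safe* if $K\subset\overline{C_\kappa}\cup D_\kappa$, the set $K$ is forward pre-invariant for $\mathcal H_\kappa$, and every maximal solution from $K$ is complete.

In particular, a safe section has a nontrivial solution from every point of $K$.

## 3 Safe Sections and Rails

### 3.1 Assumptions on the Plant

**Assumption 1 (Pre-invariance certificate).** The set $K\subset\pi(C_P)\cup\pi(D_P)$ is compact, $\pi(D_P)$ is closed, and $F_P(C_P\cap\pi^{-1}(K))$ is precompact. There is a Borel section $\widehat\kappa$ that renders $K$ forward pre-invariant and satisfies $\widehat\kappa(x)\in D_P\cap\operatorname{dom}G_P$ on $K\cap\pi(D_P)$.

Such a section is the output of [1, Theorem 7]. Write $F(x):=F_P(C_P\cap\pi^{-1}(x))$ for the set of all velocities available at $x$.

**Assumption 2 (Regularity and strictness).** There are an open set $\Omega\subset\mathcal M\setminus\pi(D_P)$ containing $K\setminus\pi(D_P)$ and finitely many locally Lipschitz functions $B_i:\Omega\to\mathbb R$ such that $K\cap\Omega=\{b\le0\}$, where $b:=\max_iB_i$. Moreover:

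- **(A1)** $F_P(\chi)$ is convex for each $\chi\in C_P$.
- **(A2)** Each point of $K\cap\Omega$ has an open neighborhood $V\subset\Omega$, a nonempty compact metric space $A$, and continuous maps $\sigma:(V\cap K)\times A\to\mathcal U$ and $f:V\times A\to\mathrm T\mathcal M$ such that, for $x\in V\cap K$,
$$\{(\sigma(x,a),f(x,a)):a\in A\}=\{(\chi,v):\chi\in C_P\cap\pi^{-1}(x),\ v\in F_P(\chi)\}.$$
Each $f(\cdot,a)$ is a $C^1$ vector field, with derivative continuous in $(x,a)$.
- **(A3)** For each $x\in K\cap\Omega$, some $v\in F(x)$ is *inward*, meaning that $B_i^\circ(x,v)<0$ for every $i$ with $B_i(x)=0$.

Condition (A1) is automatic for single-valued plants, and $F(x)$ may be nonconvex or finite. Condition (A2) holds for smooth plants on fiber bundles with compact fiber. Condition (A3) is a restriction only where $b=0$.

**Lemma 1 (Inward fields).** *Let $u$ be a $C^1$ field on an open subset of $\Omega$ that is inward on $K\cap\operatorname{dom}u$. If $x\in\operatorname{dom}u$ and $b(x)=0$, then there is $c>0$ such that*
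$$
b(\varphi^u_t(x))\le-ct,\qquad b(\varphi^u_{-t}(x))\ge ct\qquad\text{for small }t\ge0. \tag{1}
$$
*Consequently, every $u$-arc from $K$ satisfies $b<0$ at positive times.*

*Proof.* For each $i$ with $B_i(x)=0$, upper semicontinuity gives $B_i^\circ(\cdot,u(\cdot))\le-c$ near $x$. The other $B_i$ are negative at $x$. Integration gives (1). The first inequality prevents an arc from leaving $K$, and the second prevents it from reaching $\{b=0\}$ from within $K$. ∎

The next result reduces the design of a safe section to local existence of solutions.

**Lemma 2 (Modification inside $K$).** *Suppose that a section $\kappa$ equals $\widehat\kappa$ outside $K\cap\Omega$ and takes values in $C_P$ on $K\cap\Omega$. If $\mathcal H_\kappa$ has a nontrivial flow from each point of $K\cap\Omega$, then $\kappa$ is safe.*

*Proof.* Jumps from $K$ are jumps of $\mathcal H_{\widehat\kappa}$, so they land in $K$. A flow that leaves $K$ has a piece that starts in $K$ and lies outside $K$ afterwards. This piece would solve $\mathcal H_{\widehat\kappa}$, which is impossible.

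Suppose that a maximal solution from $K$ has bounded domain. Its speed is bounded, so it has a limit in $K$, which it attains by maximality. From that point it can jump or flow, a contradiction. ∎

### 3.2 Chords and Reversing Rails

The set of *rest points* $Z:=\{x\in K\cap\Omega:0\in F(x)\}$ is closed in $\Omega$. Put
$$
K_0:=(K\cap\Omega)\setminus Z,\qquad \Lambda:=\{x\in K_0:b(x)=0\}.
$$
An *admissible field* is the restriction of some $f(\cdot,a)$ to an open subset of $V\setminus Z$ on which it has no zeros and is inward at all points of $K$. It comes with the local section $\sigma(\cdot,a)$. By upper semicontinuity, every inward $v\in F(x)$ with $x\in K_0$ is the value of an admissible field. Lemma 1 then gives $\Lambda=K_0\cap\partial K$.

Let $L_1$ be the set of $x\in K_0$ at which $F(x)$ spans a line. Let $L\subset L_1$ be the set at which $F(x)$ contains vectors of both directions on that line. The set $L_1$ is closed in $K_0$. For fixed $a_0$, the continuous function $\min_a\langle f(x,a),f(x,a_0)\rangle$ is negative on $L\cap V$ and positive on $(L_1\setminus L)\cap V$. Hence $L$ is open and closed in $L_1$.

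Let $\widetilde L$ be the set of unit vectors based at points $x\in L$ and parallel to $F(x)$.

**Definition 2 (Rails).** A *rail* is a $C^1$ curve $\ell:I\to L$ on a nondegenerate interval with $\dot\ell(s)\in\widetilde L$ for all $s$.

- It is a *chord* if $I$ is compact and both endpoints are mapped to $\partial K$.
- It is *reversing* if $I=[0,\infty)$ and $\dot\ell(s_k)\to-\dot\ell(0)$ in $\mathrm T\mathcal M$ for some $s_k\to\infty$.

Inside the domain of an admissible field $u$, a rail is locally an integral curve of $\bar u$ or $-\bar u$. This has three consequences.

- **(R1)** Two rails with the same tangent vector at some parameter agree on their common interval.
- **(R2)** No rail satisfies $\dot\ell(s_2)=-\dot\ell(s_1)$. Otherwise (R1) gives $\ell(s)=\ell(s_1+s_2-s)$, and $\dot\ell$ vanishes at the midpoint.
- **(R3)** By (1), a rail meets $\Lambda$ only at endpoints of $I$. Its tangent there is $\bar u$ at a left endpoint and $-\bar u$ at a right endpoint.

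**Example 1 (Shuttle on an interval).** For $\dot x=a$ with $a\in\{-1,1\}$ and $B(x)=x^2-1$, the set $K=[-1,1]$ is a chord. ▲

**Example 2 (Geodesic shuttle).** Let $\mathcal U$ be the unit tangent bundle of a closed connected hyperbolic surface, with geodesic flow $g_t$. Let $\mathcal M:=\mathcal U/\{\pm1\}$ be the three-manifold of tangent lines, with quotient map $\pi$. Set
$$
F_P(\chi):=\tfrac{d}{dt}\pi(g_t\chi)\big|_{t=0},\qquad C_P:=\mathcal U,\qquad D_P:=\varnothing .
$$
This is a vehicle with no distinguished front, whose input is the direction of travel along its axis. Assumptions 1 and 2 hold with $K=\mathcal M$ and $B\equiv-1$. Since $F_P(-\chi)=-F_P(\chi)$, we have $L=\mathcal M$. In the Sasaki metric, the rails are the curves $s\mapsto\pi(g_s\chi)$. ▲

## 4 Obstructions to Safe Sections

Assumptions 1 and 2 are in force in this section.

**Lemma 3 (Confinement).** *Let $\ell:I\to L$ be a rail, and let $s_0\in I$ be interior to $I$ or satisfy $\ell(s_0)\in\Lambda$. Let $x(\cdot)$ be a solution of $\dot x\in F(x)$ in $K$ with $x(0)=\ell(s_0)$. Then, for small $t$, $x(t)=\ell(s(t))$ with $s(\cdot)$ Lipschitz and $s(0)=s_0$.*

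*Proof.* Assume $s_0=0$. After reversing $\ell$ if necessary, it coincides near $0$ with an integral curve of $\bar u$, where $u$ is admissible. That curve is $C^2$, so there are $C^2$ coordinates $(s,y)\in\mathbb R\times\mathbb R^{n-1}$ in which it is $s\mapsto(s,0)$.

The $y$-component of $f$ is Lipschitz in $(s,y)$, uniformly in $a$, and vanishes at $(s,0)$ for $s\in I$. Hence
$$|\dot y|\le C\big(|y|+\operatorname{dist}(s,I)\big).$$
If $0$ is interior to $I$, the last term vanishes near $0$. Otherwise $0$ is the left endpoint of $I$, by (R3). In that case, for $(s,y)\in K$ with $s<0$, inequality (1) gives $0\ge b(s,y)\ge c'|s|-C'|y|$.

In both cases $\operatorname{dist}(s,I)\le C''|y|$ on $K$ near the origin. Gronwall's inequality gives $y\equiv0$, and therefore $s(t)\in I$. ∎

For a section $\kappa$, let $H_\kappa$ be the set of $\xi\in\widetilde L$, based at $x$, such that $\kappa(x)\in C_P$ and $F_P(\kappa(x))$ contains a positive multiple of $\xi$. By (A1) and $0\notin F(x)$,
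$$
H_\kappa\cap(-H_\kappa)=\varnothing. \tag{2}
$$
We say that $\kappa$ *follows* $\ell$ on an interval if $\dot\ell\in H_\kappa$ almost everywhere on it. It *opposes* $\ell$ there if $-\dot\ell\in H_\kappa$ almost everywhere.

**Lemma 4 (No turning back).** *Let $\kappa$ be safe. Let $\ell:I\to L$ be a rail that maps each endpoint belonging to $I$ into $\Lambda$. For each $s_0\in I$, at least one of the following holds:*

1. *$I$ has no largest element, and $\kappa$ follows $\ell$ on $I\cap(s_0,\infty)$;*
2. *$I$ has no smallest element, and $\kappa$ opposes $\ell$ on $I\cap(-\infty,s_0)$.*

*Proof.* Since $\ell(s_0)\notin\pi(D_P)$, there is a nontrivial flow from $\ell(s_0)$. By Lemma 3, it equals $\ell(s(t))$ on a compact time interval. Outside a null set $N$, which we take to contain the endpoints, $\dot s(t)\neq0$ and $\operatorname{sgn}(\dot s(t))\,\dot\ell(s(t))\in H_\kappa$. The set $s(N)$ is null because $s$ is Lipschitz.

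Let $r\notin s(N)$. By (2), $\dot s$ has the same nonzero sign at all times with $s(t)=r$. These times are isolated, and two consecutive crossings of a level cannot have the same direction. So $s$ takes almost every value at most once. Being continuous and nonconstant, $s$ is monotone with nondegenerate range.

This proves a local alternative at every $s_0\in I$: either $\kappa$ follows $\ell$ on some $(s_0,s_0+\delta)\subset I$, or it opposes $\ell$ on some $(s_0-\delta,s_0)\subset I$.

In the first case, let $s_1$ be the supremum of those $r\in I$ such that $\kappa$ follows $\ell$ on $(s_0,r)$. If $s_1\in I$, the local alternative at $s_1$ contradicts either the definition of $s_1$ or (2). Thus item 1 holds. The second case is symmetric. ∎

**Proposition 1 (Chords).** *If there is a chord, then no section is safe.*

*Proof.* Both alternatives of Lemma 4 fail on a compact interval. ∎

**Proposition 2 (Reversing rails).** *If there is a reversing rail, then no Borel section is safe.*

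*Proof.* Let $\ell$ be reversing. Let $Y$ be the set of limit points of $\dot\ell(s)$, as $s\to\infty$, that are based in $K_0$. This set is locally compact, is closed in $\widetilde L$, and contains $-\dot\ell(0)$.

Suppose that $\dot\ell(s_k)\to\xi\in Y$ with $s_k\to\infty$. For $|r|<\delta$, the curves $r\mapsto\ell(s_k+r)$ converge, with their tangents, to an integral curve of some $\pm\bar u$. Here $\delta$ is locally uniform in $\xi$. The limit is a rail with tangents in $Y$.

By (R1) and connectedness, a rail with one tangent in $Y$ therefore has all its tangents in $Y$. The maximal rail $\ell_\xi$ with $\dot\ell_\xi(0)=\xi$ is defined on an open interval, and $\Phi_r(\xi):=\dot\ell_\xi(r)$ is a continuous local flow on $Y$.

The reversed rail $s\mapsto\ell(-s)$ has a tangent in $Y$, so $-\dot\ell(s)\in Y$ for all $s\ge0$. Taking limits gives $-Y=Y$, and hence $\dot\ell(s)\in Y$ for all $s\geq0$. By the definition of $Y$, this orbit visits every nonempty open subset of $Y$ at arbitrarily large times. Thus, for every nonempty open $W\subset Y$,
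$$
W\cap\Phi_r^{-1}(-W)\ne\varnothing\quad\text{for some }r>0. \tag{3}
$$

Suppose that $\kappa$ is safe and Borel. Let $E$ be the set of $\xi\in Y$ such that $\kappa$ follows $\ell_\xi$ on the whole positive part of its domain. Lemma 4 and (2) give
$$
E\cup(-E)=Y,\qquad E\cap\Phi_r^{-1}(-E)=\varnothing\quad\text{for all }r>0. \tag{4}
$$

We check that $E$ is Borel. Cover $L$ by countably many parametrizations from (A2). The pairs $(f(x,a)/|f(x,a)|,\sigma(x,a))$ with $x\in L$ form a $\sigma$-compact subset of the Hausdorff space $\widetilde L\times\mathcal U$. The set $H_\kappa$ is its preimage under $\xi\mapsto(\xi,\kappa(x))$, where $x$ is the base point of $\xi$. This map is Borel because $\widetilde L$ is second countable. So $H_\kappa$ is Borel, and $E$ is Borel by Tonelli's theorem.

By (4), $E$ is nonmeager, so it is comeager in a nonempty open set $W$. Choose $r$ as in (3). Both $E$ and $\Phi_r^{-1}(-E)$ are comeager in the nonempty open set $W\cap\Phi_r^{-1}(-W)$. This contradicts (4). ∎

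## 5 Static Switching Laws Without a Target

In this section, $O$ is a smooth manifold and $\mathcal F$ is a family of nonvanishing $C^1$ fields whose open domains cover $O$. An *arc* is a $u$-arc with $u\in\mathcal F$. A set is *reachable* from $x$ if finitely many arcs, possibly none, lead from $x$ into it. Until Theorem 1, $\mathcal F$ is countable.

**Definition 3 (Labelings).** A *labeling* assigns to each $x\in O$ a field $\lambda_x\in\mathcal F$ defined at $x$. Its *solutions* are the absolutely continuous curves with $\dot x=\lambda_x(x)$ almost everywhere. A point is *regular* if it has an open neighborhood $N$ such that:

- (a) a nontrivial solution starts at each point of $N$;
- (b) for every solution in $N$ on a compact interval, $t\mapsto\lambda_{x(t)}$ agrees almost everywhere with a piecewise constant map having finitely many pieces.

The other points are *singular*. They form a closed set.

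**Definition 4 (Tubes).** For $u\in\mathcal F$, a *$u$-tube* is a compact set
$$T=\{x\in W:h(x)\ge0,\ \tau(x)\le0\},$$
where $W\subset\operatorname{dom}u$ is open, $h,\tau\in C^1(W)$, $\mathrm dh(u)>0$, $\mathrm d\tau(u)>0$, and neither function is constant on any arc in $W$. Its *lid* is $T\cap\{\tau=0\}$.

A labeling is *tame* if there is a locally finite family of tubes such that $\lambda_x$ depends only on which of them contain $x$.

For a tame labeling, let $\Delta$ be the union of the boundaries of its tubes. This set is closed, and the labeling is locally constant outside it. Each arc meets $\Delta$ at a nowhere dense set of times, since this is true of each set $T\cap\{h=0\}$ and each lid.

**Lemma 5 (Existence of tubes).** *Consider an injective $u$-arc from $x$ to $y$, a neighborhood $N$ of the arc, and a neighborhood $N'$ of $y$. Let $v\in\mathcal F$ be defined at $y$, with $v(y)$ not a negative multiple of $u(y)$. Then there is a $u$-tube $T\subset N$ with $x\in\operatorname{int}T$, whose lid lies in $N'$ and satisfies $\mathrm d\tau(v)>0$.*

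*Proof.* Choose a covector positive on both $u(y)$ and $v(y)$. Choose a disc $\{|\eta|<2r\}$ centered at $y$ and tangent to its kernel. Let $t_0$ be the duration of the arc.

For small $r$ and $\delta$, the map $(s,\eta)\mapsto\varphi_s^u(\eta)$, with $-t_0-2\delta<s<\delta$, gives $C^1$ coordinates on an open set $W\subset N$. We can arrange that $\{|s|<\delta\}\subset N'$ and that $\mathrm ds(v)>0$ there. The functions
$$
\tau_0=s,\qquad h_0=r^2\,\frac{s+t_0+\delta}{t_0+\delta}-|\eta|^2
$$
meet every requirement except possibly nonconstancy on arcs. These requirements persist under small perturbations in the Banach space $C_b^1(W)$, normed in these coordinates. It therefore suffices to show that, for $g\in\{h_0,\tau_0\}$, a dense set of $p\in C_b^1(W)$ makes $g+p$ nonconstant on all arcs.

For $w\in\mathcal F$, cover $W\cap\operatorname{dom}w$ by the interiors of countably many compact subsets $J$, each admitting $\psi\in C^1_b(W)$ with $\mathrm d\psi(w)\ge1$ on $J$. Let $\mathcal N(w,J,m)$ be the set of $p$ such that $g+p$ is constant on some $w$-arc in $J$ of duration $1/m$. This set is closed by compactness.

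Given $p$ and $\epsilon>0$, the derivative along $w$ of $g+p+(\epsilon/k)\sin(k\psi)$ is
$$
\mathrm d(g+p)(w)+\epsilon\cos(k\psi)\,\mathrm d\psi(w).
$$
On a $w$-arc in $J$, the cosine takes both values $\pm1$ within time $2\pi/k$. The first term is uniformly continuous on $J$. So, for large $k$, the derivative cannot vanish identically on an arc of duration $1/m$ in $J$.

The added term has norm $O(\epsilon)$, uniformly in $k$. Hence $\mathcal N(w,J,m)$ is nowhere dense, and Baire's theorem completes the proof. ∎

To *paint* a $u$-tube $T$ on a labeling $\lambda$ is to replace $\lambda_x$ by $u$ for all $x\in T$. Painting preserves tameness.

**Lemma 6 (Painting).** *Let $\lambda'$ result from painting $T$ on $\lambda$. The following points are regular for $\lambda'$:*

1. *all points of $\operatorname{int}T$;*
2. *all $\lambda$-regular points outside the lid;*
3. *all $\lambda$-regular points of the lid near which $\mathrm d\tau(\lambda_z(z))>0$.*

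*Proof.* Only points of $\partial T$ need an argument. Take a small neighborhood $N\subset W$ of such a point on which $\lambda$ satisfies (a) and (b). In case 2, we may assume $\tau<0$ on $N$. In case 3, we may assume that $\tau$ increases strictly along solutions of both labelings in $N$.

We first verify (a). From a point of $N\cap T$ outside the lid, a short $u$-arc stays in $T$. From a point of $N\setminus T$, a short $\lambda$-solution avoids $T$. From a point of the lid in $N$, a $\lambda$-solution enters $\{\tau>0\}$ immediately. Each of these curves solves $\lambda'$.

For (b), take a $\lambda'$-solution in $N$. After splitting its interval at most once, we may assume that $\tau$ has a fixed nonzero sign at interior times. If $\tau>0$, the two labelings agree along the solution.

Suppose that $\tau<0$. Then $\frac{d}{dt}h(x(t))>0$ at almost every time with $h\ge0$. Hence $h$ stays positive once it is positive. Moreover, the set of times with $h=0$ is null, because an absolutely continuous function has zero derivative almost everywhere on a level set. The solution thus consists of a part along which $\lambda'=\lambda$ almost everywhere, followed by a part with label $u$. Property (b) for $\lambda$ applies to the first part. ∎

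**Lemma 7 (Moving the singular set).** *If an open set $G\subset O$ is reachable from every point, then some tame labeling has all its singular points in $G$.*

*Proof.* We construct a locally finite sequence of $u_k$-tubes $T_k$ whose interiors cover $O$ and such that
$$
\operatorname{lid}T_k\subset G\cup\bigcup_{j<k}\operatorname{int}T_j. \tag{5}
$$
Take compact sets $\varnothing=O_0\subset O_1\subset\cdots$ whose interiors cover $O$. Suppose that finitely many tubes have been listed and that the union $J$ of their interiors contains $O_m$.

From each $x\in O_{m+1}\setminus J$, a nonempty concatenation of arcs leads to $G\cup J$ and avoids $O_m$. If $x\in G$, a short arc will do. Otherwise, take a path to $G$ and, if it meets $O_m$, stop it shortly before it first does. Subdivide the path so that all arcs are injective.

Apply Lemma 5, with $v=u$, to these arcs from last to first. This gives a chain of tubes disjoint from $O_m$. The first tube has its lid in $G\cup J$, each later tube has its lid in the interior of its predecessor, and the final tube contains $x$ in its interior. Append finitely many such chains whose interiors cover $O_{m+1}\setminus J$. The resulting sequence satisfies (5). It is locally finite because tubes added from this stage on avoid $O_m$.

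Let $\lambda_x:=u_k$ for the least $k$ with $x\in T_k$. Given $x\notin G$, let $k$ be least with $x\in\operatorname{int}T_k$. By (5), $x$ lies in none of the lids of $T_1,\dots,T_k$. Painting $T_k,T_{k-1},\dots,T_1$ on $\lambda$, in this order, reproduces $\lambda$. By Lemma 6, the first painting makes $x$ regular and the others keep it regular. ∎

Two independent fields allow the remaining singular points to be removed.

**Theorem 1 (Static switching without chattering).** *Let $\mathcal F$ be any family of nonvanishing $C^1$ fields whose open domains cover $O$. Let $R$ be the open set where two of its members are linearly independent. If $R$ is reachable from every point, then some countable subfamily has a tame labeling for which every point is regular.*

*Proof.* For each $x$, choose a path to $R$ and two fields independent at its end. The same fields serve for all points near $x$. By the Lindelöf property, we may assume that $\mathcal F$ is countable.

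Given a tame labeling, call $y$ an *exit for $u$* if the label is a constant $v$ near $y$ and $v(y)$ is not a negative multiple of $u(y)$. Exits for $u$ form an open set.

*Step 1: painting up to exits.* Let $V$ be open and $P\subset V$ compact. Suppose that each point of $P$ starts an injective $u$-arc in $V$ that ends at an exit for $u$. By Lemma 5, the interiors of finitely many $u$-tubes in $V$ cover $P$, and each lid lies in an open set with a constant label $v$ satisfying $\mathrm d\tau(v)>0$. In particular, all lid points are regular.

Paint these tubes one at a time. At every stage, the labels near a given lid are $u$ or $v$, and $\mathrm d\tau$ is positive on both. By induction and Lemma 6, no regular point is lost. Afterwards the label is $u$ on a neighborhood of $P$.

*Step 2: creating exits.* Let $u,w$ be independent throughout $V$, and suppose that $u$-arcs in $V$ are injective. We show that any compact $P\subset V$ can be made regular by finitely many paintings in $V$, without losing regular points.

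Let $P_1$ be the compact set of points of $P$ from which no $u$-arc in $V$ ends at an exit for $u$. From each $x\in P_1$, some $u$-arc in $V$ ends at a point $y\notin\Delta$. The velocity assigned to $y$ must be a negative multiple of $u(y)$, so $y$ is an exit for $w$. By compactness, there is a compact set $P'\subset V$ of exits for $w$ such that each point of $P_1$ starts a $u$-arc in $V$ ending in $P'$.

Short $w$-arcs from $P'$ end at exits for $w$, so Step 1 applies to $w$ and $P'$. Let $\lambda'$ be the resulting labeling and $\Delta'$ the union of the boundaries of its tubes.

Every $x\in P$ now starts a $u$-arc in $V$ that ends in an open set where $\lambda'_z(z)$ is nowhere a negative multiple of $u(z)$. For $x\in P_1$, use the neighborhood of $P'$ labeled $w$. For $x\notin P_1$, use the old set of exits for $u$ in $V$, where each label is unchanged or equal to $w$. Shorten the arc slightly so that its endpoint avoids $\Delta'$. The endpoint is then an exit for $u$, and Step 1 applies to $u$ and $P$.

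*Step 3: conclusion.* Lemma 7 gives a tame labeling whose closed singular set lies in $R$. Cover that set by compact sets $P_k\subset V_k$, where the open sets $V_k$ are locally finite in $O$ and each is as in Step 2. Apply Step 2 for $k=1,2,\dots$. Near each point only finitely many paintings occur. The limit labeling is therefore tame, and every point is regular. ∎

## 6 Existence of Safe Sections

**Theorem 2 (Characterization of safe sections).** *Let Assumptions 1 and 2 hold. A safe section exists if and only if there is no chord. Moreover, the following are equivalent:*

- *(i) a safe Borel section exists;*
- *(ii) there is no chord and no reversing rail;*
- *(iii) there is a safe Borel section whose restriction to each of countably many compact sets covering $K_0$ is continuous.*

*Proof.* Necessity follows from Propositions 1 and 2, and (iii) implies (i). Assume that there is no chord. We construct a section satisfying the hypotheses of Lemma 2, and show that it satisfies (iii) if there is no reversing rail. Put $\kappa=\widehat\kappa$ outside $K\cap\Omega$.

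*Step 1: rest points.* In each of countably many parametrizations covering $Z$, choose a Borel map $a(\cdot)$ with $f(x,a(x))=0$ on $Z\cap V$. Put $\kappa(x)=\sigma(x,a(x))$, using the first parametrization that contains $x$. Constant curves in $Z$ are then flows.

*Step 2: points that reach two independent velocities.* Let $O$ be the open set from which arcs of admissible fields reach a point where two admissible fields are independent. Such paths stay in $O$. Hence Theorem 1 applies to the admissible fields restricted to $O$, and gives a labeling $\lambda$.

On $K_0\cap O$, let $\kappa(x)$ be the value at $x$ of the local section that comes with $\lambda_x$. By regularity, each point of $K_0\cap O$ starts an arc that solves $\lambda$. This arc stays in $K_0\cap O$ by Lemma 1, so it is a flow of $\mathcal H_\kappa$. By tameness, the countably many level sets of $\lambda$ in $K_0\cap O$ are $\sigma$-compact.

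*Step 3: the remaining points.* The set $X:=K_0\setminus O$ is closed in $K_0$, and admissible arcs from $X$ stay in $X$. On $X\setminus\Lambda$ every velocity is inward, so $X\setminus\Lambda\subset L_1$. By Lemma 1, $X\setminus\Lambda$ is dense in $X$. Hence $X\subset L_1$.

Put $X':=(X\cap L)\setminus\Lambda$, and let $\widetilde X$ be the part of $\widetilde L$ over $X'$. Near each point of $X'$, two admissible fields have opposite directions on $X$. Their arcs from $X'$ stay in $X'$, because $L$ is open and closed in $L_1$. Thus rails define a continuous local flow $\Phi$ on $\widetilde X$. By (R2), the map $\xi\mapsto-\xi$ pairs each orbit with a different orbit.

Let $W_0\subset\widetilde X$ be the invariant set of tangents to rails in $X$ that start on $\Lambda$. Since there is no chord, $W_0\cap(-W_0)=\varnothing$.

The set $W_0$ is open. By invariance, it suffices to check this at a tangent $\bar u(x)$, where $x$ is close to the starting point $p\in\Lambda$ and $u$ is admissible at $p$. By (1), the backward $u$-orbit of $x$ enters $\{b>0\}$, and so do the backward orbits of nearby points of $X'$. Since $X\cap L$ is closed in $\operatorname{dom}u$, these orbits remain rails in $X$ until they meet $\Lambda$.

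*Step 4: orienting the rails.* We need an invariant set $E\subset\widetilde X$ that contains $W_0$ and exactly one of $\pm\xi$ for each $\xi$. The axiom of choice provides one.

If there is no reversing rail, $E$ can be taken $\sigma$-compact. Let $W_1,W_2,\dots$ be the $\Phi$-saturations of the members of a countable base of $\widetilde X$. They are open and invariant. Let $k(\xi)$ be the least $k\ge0$ such that $W_k$ contains exactly one of $\pm\xi$.

Such a $k$ exists. Otherwise every neighborhood of $-\xi$ meets the orbit of $\xi$, so $\Phi_{r_j}(\xi)\to-\xi$ for some sequence $r_j$. If a subsequence of $r_j$ converged to $r$, the existence of the flow for a uniform time near $-\xi$ would give $\Phi_r(\xi)=-\xi$, contrary to (R2). Hence a subsequence tends to $+\infty$ or $-\infty$. The rail from $\xi$ or from $-\xi$, respectively, is then reversing.

Set $E:=\{\xi:\xi\in W_{k(\xi)}\}$. This set has the required properties. It is a countable union of finite Boolean combinations of open sets, so it is $\sigma$-compact.

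*Step 5: the section on $X$.* For $x\in X'$, let $e(x)$ be the element of $E$ based at $x$. For $x\in X\setminus X'$, let $e(x):=\bar u(x)$ for any admissible $u$. This does not depend on $u$. Indeed, outside $L$ there is only one direction, and on $\Lambda$ opposite vectors cannot both be inward, by sublinearity.

From every $x\in X$ there is a curve $c:[0,\delta]\to X$ with $\dot c=e(c)$. On $X'$, this follows from the invariance of $E$. Elsewhere, reparametrize an admissible arc and use $W_0\subset E$.

By the Lindelöf property, there are admissible fields $u_1,u_2,\dots$, with local sections $\sigma_1,\sigma_2,\dots$, whose domains cover $X$ and which realize both directions at each point of $X'$. Let $j(x)$ be the least $j$ with $x\in\operatorname{dom}u_j$ and $\langle u_j(x),e(x)\rangle>0$. Put $\kappa(x):=\sigma_{j(x)}(x)$.

Along $c$, the speed $\rho(s):=|u_{j(c(s))}(c(s))|$ is a Borel function of $\dot c(s)$, whether or not $E$ is Borel. By (A2), it is bounded above and away from zero. So $s\mapsto\int_0^s\rho(r)^{-1}\,dr$ is bi-Lipschitz. Composing $c$ with its inverse gives a flow of $\mathcal H_\kappa$. Lemma 2 now shows that $\kappa$ is safe.

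Finally, suppose that $E$ is $\sigma$-compact. Since $e$ is continuous on $X\setminus X'$, the set $e(X)$ is $\sigma$-compact. Each set $\{x:j(x)=j\}$ is the projection of its intersection with a finite Boolean combination of open sets, and so is $\sigma$-compact. Together with Steps 1 and 2, this proves (iii). ∎

**Corollary 1.** *Let Assumptions 1 and 2 hold.*

1. *If $F(x)$ is connected or contains two independent vectors for each $x\in K_0$, then a safe Borel section exists.*
2. *If $F$ has a continuous selection on $K_0$, then a safe Borel section exists whenever any safe section does. This applies when a single parametrization in (A2) covers $K_0$.*

*Proof.* In case 1, $L=\varnothing$. In case 2, let $v$ be the selection. Along a rail, $\langle v(\ell(s)),\dot\ell(s)\rangle$ is continuous and nonzero, so it has constant sign. Hence no rail is reversing. ∎

**Example 3 (Geodesic shuttle, revisited).** The geodesic flow in Example 2 is ergodic for the normalized Liouville measure [16]. Almost every forward orbit is therefore dense, and each such orbit gives a reversing rail. There is no chord because $\partial K=\varnothing$. By Theorem 2, *safe sections exist, but none is Borel*. Yet the hypotheses of [1, Theorem 5] hold for every continuous cost, with zero performance functions.

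In fact, under any Borel section $\kappa$, almost no initial state has a complete solution. By Lemma 3 and the monotonicity argument in Lemma 4, a complete solution has the form $\pi(g_t\chi)$, with $g_t\chi\in\kappa(\mathcal M)$ for almost every $t\ge0$. The set $\kappa(\mathcal M)$ has measure $1/2$. By Birkhoff's theorem, almost every orbit spends only half of its time there.

For a safe set with nonempty boundary, append a coordinate with $\dot y=-y$ and take $B=y^2-1$. Then $L=\{y=0\}$, so there is again a reversing rail and no chord. ▲

**Remark 1.** The proof of Proposition 2 uses the measurability of $\kappa$ only to give $E$ the Baire property, and otherwise needs only dependent choice (DC). Shelah [17] proved that, if ZF is consistent, then so is ZF + DC with the statement that all subsets of Polish spaces have the Baire property. The existence of a safe section for the geodesic shuttle is therefore independent of ZF + DC, provided ZF is consistent. ◆

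## 7 Applications to Safety Filters and Hybrid Controllers

### 7.1 Nearly Optimal Safety Filters

Let $F_P$ be single valued on $C_P$, and let $Q:\mathcal U\to\mathbb R$ be continuous. Let $\gamma_i:K\cap\Omega\to\mathbb R$ be continuous, with $\gamma_i\ge0$ where $B_i=0$. On $K\cap\Omega$, the filter of [1] minimizes $Q$ over
$$
\Gamma(x):=\{\chi\in C_P\cap\pi^{-1}(x):B_i^\circ(x,F_P(\chi))\le-\gamma_i(x)\ \text{for all }i\}.
$$
Put $m(x):=\inf_{\Gamma(x)}Q$. For $\epsilon>0$, let $\Gamma_\epsilon(x)$ consist of those $\chi\in\Gamma(x)$ that satisfy all these inequalities strictly and have $Q(\chi)<m(x)+\epsilon$. If the $B_i$ are $C^1$, the constraints are closed, and compactness of $A$ makes $m$ lower semicontinuous.

**Theorem 3 (Nearly optimal filters).** *In this setting, let Assumptions 1 and 2 hold, and let $m$ be lower semicontinuous. Suppose that $F_P(\Gamma_\epsilon(x))$ contains two independent vectors for each $x\in K\cap\Omega$. Then there is a safe Borel section with $\kappa(x)\in\Gamma_\epsilon(x)$ on $K\cap\Omega$.*

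*On $K\cap\Omega$, this section is locally pieced together from finitely many continuous sections. Up to a null set of times, every flow in $K\cap\Omega$ switches among them finitely often on each compact time interval.*

*Proof.* For fixed $a$, the condition $\sigma(x,a)\in\Gamma_\epsilon(x)$ is relatively open in $x\in V\cap K$, by semicontinuity. Let $\mathcal F$ consist of the restrictions of the fields $f(\cdot,a)$ to open sets where they have no zeros and where this condition holds at all points of $K$. These fields are inward on $K$.

The open set $O$ where two of them are independent contains $K\cap\Omega$. Apply Theorem 1 on $O$, and define $\kappa$ on $K\cap\Omega$ as in Step 2 of the proof of Theorem 2. Put $\kappa=\widehat\kappa$ elsewhere. Lemmas 1 and 2 give safety. Tameness and regularity give the other claims. ∎

**Example 4 (Constant-speed vehicle).** Consider $\dot x=w$ in $\mathbb R^2$ with $|w|=1$. Take $B(x)=\gamma(x)=|x|^2-1$ and $Q=|w-(1,0)|^2$. Assumption 1 holds with $w=-x/|x|$ for $x\ne0$, and Assumption 2 is immediate.

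The exactly optimal filter has no nontrivial solution from $(r,0)$ when $\sqrt2-1<r<1$. Near that point the nominal heading violates $2\langle x,w\rangle\le1-|x|^2$, and the optimal heading satisfies $x_2w_2<0$ for $x_2\ne0$. A solution therefore cannot leave the axis. On the axis, both optimal headings have $w_2\ne0$, so it cannot stay there either.

For each $\epsilon>0$, however, $\Gamma_\epsilon(x)$ contains an open arc of headings. Theorem 3 gives an $\epsilon$-optimal filter that uses finitely many constant headings on the unit disc. All its maximal solutions from the disc are safe and complete, and none chatters. ▲

### 7.2 One Bit of Memory

Given sections $\kappa_0,\kappa_1$ and sets $S_0,S_1$, consider a controller with a logic variable $q\in\{0,1\}$. It applies $\kappa_q(x)$ during flows, and it may toggle $q$, leaving $x$ unchanged, when $x\in S_q$.

**Theorem 4 (Two modes suffice).** *Let Assumptions 1 and 2 hold with $K=K_0$. There are Borel sections $\kappa_0,\kappa_1$ and disjoint compact sets $S_0,S_1\subset K$ such that every maximal closed-loop solution from $K\times\{0,1\}$ keeps $x$ in $K$ and flows for infinite time. The time between consecutive toggles has a uniform positive lower bound.*

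*Proof.* Take countably many admissible fields whose domains cover $K$, and let $O$ be the union of these domains. Lemma 7 with $G=O$ gives a tame labeling $\lambda^0$. Its singular points lie in the union $\Delta$ of the boundaries of its tubes.

The open set $O\setminus\Delta$ is reachable from every point, since $\Delta$ contains no arc. Lemma 7 therefore gives a tame labeling $\lambda^1$ with no singular points in $\Delta$.

Let $S_q$ be the set of singular points of $\lambda^q$ in $K$. Define $\kappa_q$ from $\lambda^q$ on $K$, and put $\kappa_q=\widehat\kappa$ elsewhere. From each $(x,q)\in K\times\{0,1\}$, the closed loop can flow or toggle. The argument of Lemma 2 gives invariance and completeness.

Between consecutive toggles, $x$ travels at bounded speed between the disjoint compact sets $S_0$ and $S_1$. This gives the lower bound, and hence infinite flow time. ∎

Theorem 4 applies to both shuttles. For the geodesic shuttle, one logic bit achieves what no Borel static feedback can, even without noise.

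## 8 Conclusions and Future Work

Under Assumptions 1 and 2, a barrier certificate can be made nonvacuous by a static section exactly when there is no chord. The section can be Borel exactly when there is also no reversing rail. Both obstructions are confined to curves along which the plant has only two opposite directions of motion. Elsewhere, nonconvexity of the input sets is no obstacle.

The results concern the solution concept of [1]. We make no claim of uniqueness of solutions or of robustness to measurement noise. The characterization without the strict condition (A3), or for noncompact fibers with locally precompact sections, is not addressed here.
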